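# A Sharp Computational Threshold for Multiview Representation Learning using Partial Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Least Squares (PLS) learns a shared $k$-dimensional representation of several views of the data by maximizing their covariance. With two views, stochastic approximation optimizes the population objective in polynomial time for every $k$. We determine how far this guarantee extends to a fixed number $m\ge3$ of views. The objective is the sum of pairwise covariances, the data are bounded, and the view dimensions $d_1\ge\dots\ge d_m$ grow in fixed proportion to $k$. We give an explicit threshold $k^*(d_1,\dots,d_m)$. Above it, stochastic gradient ascent with a suitable rounding attains the two-view rate $O(\sqrt{k/T})$ in polynomial time. If $k$ is below it by any constant factor, every polynomial-time learner has constant worst-case error, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For views of equal dimension $d$, the threshold is $3d/2$ when $m=3$ and $\sqrt m\,d$ when $m\ge4$. In general it can lie strictly below the Barvinok–Pataki rank.

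## 1. Introduction

Data often come in several views, such as the audio, video and transcript of one utterance. Multiview representation learning looks for a common space in which the views agree. When unlabeled data are plentiful, the main cost of learning this space is the runtime needed to reach a good population objective.

Arora, Mianjy & Marinov (2016) studied PLS from this standpoint. For two views, they showed that the problem has an exact convex relaxation. Their Matrix Stochastic Gradient (MSG) algorithm, followed by randomized rounding, finds an $\epsilon$-suboptimal representation of any dimension $k$ in $O(k/\epsilon^2)$ iterations. Their motivation applies to any number of views, but their relaxation uses the singular values of a single cross-covariance matrix.

In this paper, we ask when such a guarantee is possible with more views. For a fixed number of views, $O(k/\epsilon^2)$ samples always suffice, so the question is computational. The answer depends on how $k$ compares with the dimensions $d_1\ge\dots\ge d_m$ of the views. For every fixed $m\ge3$ and all fixed ratios $d_i/k$, we show that arbitrarily small error is attainable in polynomial time exactly when $k$ reaches a threshold $k^*$, to first order in $k$. The negative half assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Equation (2) gives the threshold in general, and the main cases are as follows.

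| Views | Threshold $k^*$ |
|---|---|
| three or four views | $\min\{\frac12\sum_i d_i,\ d_2+\dots+d_m\}$ |
| balanced views, $4d_1^2\le\sum_i d_i^2$ | $(\sum_i d_i^2)^{1/2}$ |
| one dominant view, $d_1\ge d_2+\dots+d_m$ | $d_2+\dots+d_m$ |

Both halves rest on one geometric question: must $m$ subspaces of given dimensions lie on a common quadric? If they must, the quadric lets us remove a component from a relaxed solution at no cost. If they need not, we use a rigid arrangement of subspaces to occupy almost all $k$ components, and place a hard instance in the few that remain.

## 2. Multiview Partial Least Squares (PLS)

Let $\mathcal D$ be a distribution over $(x_1,\dots,x_m)$, with $x_i\in\mathbb R^{d_i}$ and $\|x_i\|\le1$. Throughout, $m\ge3$ and $d_1\ge\dots\ge d_m$. With $\Sigma_{ij}=\mathbb E[x_ix_j^\top]$, the problem is

$$
\underset{U_i\in\mathbb R^{d_i\times k}}{\text{maximize}}\quad F_\Sigma(U)=\sum_{i<j}\langle\Sigma_{ij},U_iU_j^\top\rangle\qquad\text{subject to}\quad\|U_i\|_2\le1. \tag{1}
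$$

We write $\mathrm{OPT}_k(\Sigma)$ for its value, and use the same notation for any family of matrices $B=(B_{ij})_{i<j}$.

The objective is linear in each $U_i$. Its maximum is therefore attained with orthonormal columns when $k\le d_i$, and with orthonormal rows when $k\ge d_i$. Any feasible point can be put in this form, with the same expected objective, by replacing its singular values with independent signs of the same means. So (1) is the usual PLS problem with orthonormal columns, for data whose $i$th view lies in a known $d_i$-dimensional subspace of a larger space.

**The threshold:** For $a,s>0$, let

$$\phi(a,s)=\max_{0\le x\le s}(2ax-x^2)=a^2-(a-s)_+^2 .$$

For a positive nonincreasing vector $\mathbf d$, define

$$
\kappa(\mathbf d)=\inf_{s>0}\Big[s+\max\Big\{d_1,\ \frac1{4s}\sum_{i=1}^m\phi(d_i,s)\Big\}\Big],\qquad k^*(\mathbf d)=\min\{d_2+\dots+d_m,\ \kappa(\mathbf d)\}. \tag{2}
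$$

Both functions are monotone and homogeneous of degree one. The three rows of the table are obtained as follows.

- If $m\le4$, taking $x=s$ shows that the bracket is at least $\max\{d_1,\frac12\sum_i d_i\}$. This value is approached as $s\to0$.
- If $2d_1\le\|\mathbf d\|_2$, taking $x=2sd_i/\|\mathbf d\|_2$ shows that the bracket is at least $\|\mathbf d\|_2$, with equality at $s=\|\mathbf d\|_2/2$. Also $\sum_{i\ge2}d_i\ge(\|\mathbf d\|_2^2-d_1^2)/d_1\ge\|\mathbf d\|_2$.
- The last row follows from $\kappa(\mathbf d)\ge d_1$.

We next review the existing approaches to (1).

**Empirical risk minimization:** Every feasible point has $\|U_iU_j^\top\|_F\le\sqrt k$. The empirical cross-covariances of $T$ samples satisfy $\mathbb E\|\hat\Sigma_{ij}-\Sigma_{ij}\|_F\le T^{-1/2}$. Hence an empirical maximizer has expected suboptimality at most $\binom m2\sqrt{k/T}$, for every $k$.

**Local methods and approximation algorithms:** The empirical problem is the MAXDIFF criterion of Van de Geer (1984), and it contains generalized Procrustes analysis. Won et al. (2021) give a local method and a sufficient condition for global optimality. Naor et al. (2013) and Bandeira et al. (2016) give constant-factor approximations for Procrustes problems.

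**Rank reduction:** The bound of Barvinok (1995) and Pataki (1998) makes the semidefinite relaxation of (1) exact once $k$ is about $\|\mathbf d\|_2$. Boumal (2015) develops this for equal blocks. He suggests that the underlying count is generically attained, and proves so for scalar blocks. Lemma 3.1 shows that it is not attained for three large equal blocks. Quadrics through generic subspace arrangements were studied by Carlini et al. (2012). Lemma 3.1 is a statement of that kind, which we prove directly in the form we need.

**Hardness:** When $m$ grows, (1) contains Max-Cut. Rank-constrained completion with many scalar blocks is NP-hard at every fixed rank at least two (E.-Nagy et al., 2012). General quadratic objectives over orthonormal matrices are also hard (Nemirovski, 2007; Briët et al., 2017; Lai et al., 2025), as is the unbalanced Procrustes problem (Shu, 2026). These results do not locate the number of components at which a fixed number of views becomes tractable.

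## 3. Stochastic approximation for multiview PLS

Let $\mathcal G$ be the set of positive semidefinite block matrices $G$ with $G_{ii}=I_{d_i}$. We relax (1) by replacing $U_iU_j^\top$ with $G_{ij}$. Let $g_t$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $\frac12x_ix_j^\top$, formed from the $t$th sample. Write $\mathscr P_{\mathcal G}$ for the Frobenius projection onto $\mathcal G$.

> **Algorithm 1** Multiview Matrix Stochastic Gradient
>
> 1. Set $G_0=I$.
> 2. For $t=1,\dots,T$, set $G_t=\mathscr P_{\mathcal G}(G_{t-1}+\eta g_t)$.
> 3. Set $\bar G=\frac1T\sum_{t=1}^TG_{t-1}$.
> 4. Output $\tilde U=\mathtt{rounding}(\bar G)$.

**Efficient rounding:** Put $\tilde d_i=d_i+\frac12$ and $r^*=\lfloor k^*(\tilde{\mathbf d})\rfloor$. For three views of dimension $d$, this gives $r^*=\lceil3d/2\rceil$.

**Lemma 3.1.** *Let $r>\kappa(\tilde{\mathbf d})$ be an integer, and let $E_1,\dots,E_m\subseteq\mathbb R^r$ be subspaces with $\dim E_i\le d_i$. Then some nonzero quadratic form vanishes on every $E_i$.*

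*Proof.* Suppose not. Note that $r>\tilde d_1$. The absence of such a form persists when the subspaces are enlarged or slightly perturbed. So we may assume that $\dim E_i=d_i$ and that the subspaces are pairwise in general position.

By (2), some $s\in(0,r-\tilde d_1)$ satisfies $\sum_i\phi(\tilde d_i,s)<4s(r-s)$. Taking $x=sw_i$ in the definition of $\phi$ gives

$$
2\langle\tilde{\mathbf d},w\rangle+s(4-\|w\|^2)<4r\qquad\text{for all }w\in[0,1]^m. \tag{3}
$$

We derive a contradiction in each of two cases.

*Case 1: $r\le d_2+d_3$.* Consider the triples of linear forms $(\alpha_1,\alpha_2,\alpha_3)$ that sum to zero, with $\alpha_i$ vanishing on $E_i$. They form a space of dimension $q\ge2r-d_1-d_2-d_3$. Let $\alpha^1,\dots,\alpha^q$ be a basis.

Any two of $E_1,E_2,E_3$ span $\mathbb R^r$, so their annihilators meet pairwise in zero. Hence a triple is determined by any one of its entries, and the $2q$ forms $\alpha_1^l,\alpha_2^l$ are linearly independent. The $\binom q2$ quadratic forms

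$$\alpha_1^l\alpha_2^{l'}-\alpha_2^l\alpha_1^{l'},\qquad l<l',$$

are therefore independent. They vanish on $E_1$ and $E_2$. They also vanish on $E_3$, where $\alpha_2^l=-\alpha_1^l$.

No nonzero combination of them vanishes on all the remaining subspaces, so $\binom q2\le\sum_{i>3}\binom{d_i+1}2$. With $D^2=\sum_{i>3}\tilde d_i^2$, this gives $q\le D+1$. Hence $2r\le\tilde d_1+\tilde d_2+\tilde d_3+D$, and $w=(1,1,1,\tilde d_4/D,\dots,\tilde d_m/D)$ violates (3). When $m=3$, take $w=(1,1,1)$.

*Case 2: $r>d_2+d_3$.* Let $\sigma=r-d_1$, so that $\sigma>s$. The quadratic forms vanishing on $E_1$ have dimension $\frac12(2\sigma\tilde d_1+\sigma^2)$. The subspace $E_i\cap E_1$ has some codimension $x\le\sigma$ in $E_i$. Vanishing on $E_i$ thus adds at most

$$\tbinom{d_i+1}2-\tbinom{d_i-x+1}2=\tfrac12(2\tilde d_ix-x^2)$$

linear conditions. Consequently,

$$
2\sigma\tilde d_1+\sigma^2\le\sum_{i\ge2}\phi(\tilde d_i,\sigma). \tag{4}
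$$

If $\sigma\ge\tilde d_1$, then (4) gives $\|\tilde{\mathbf d}\|_2\ge\tilde d_1+\sigma\ge\max\{r,2\tilde d_1\}$. So $w=2\tilde{\mathbf d}/\|\tilde{\mathbf d}\|_2$ violates (3).

If $\sigma<\tilde d_1$, put $w_i=\min\{1,\tilde d_i/\sigma\}$. Adding $\phi(\tilde d_1,\sigma)$ to both sides of (4) gives

$$
4\sigma\tilde d_1\le\sum_i\phi(\tilde d_i,\sigma)=2\sigma\langle\tilde{\mathbf d},w\rangle-\sigma^2\|w\|^2=\sigma^2\|w\|^2+2\sigma\sum_i(\tilde d_i-\sigma)_+ . \tag{5}
$$

Thus $2\langle\tilde{\mathbf d},w\rangle+\sigma(4-\|w\|^2)\ge4r$. If $\|w\|^2\ge4$, this violates (3), because $s<\sigma$.

If $\|w\|^2<4$, at most three of the $\tilde d_i$ exceed $\sigma$. Since $\tilde d_2+\tilde d_3\le r$, we have $(\tilde d_2-\sigma)_++(\tilde d_3-\sigma)_+\le\tilde d_1-\sigma$. The last expression in (5) is then less than $4\sigma\tilde d_1$, a contradiction. □

The procedure `rounding` is a randomized form of Barvinok–Pataki rank reduction. Factor $\bar G=UU^\top$, with row blocks $U_i$. Multiply $U$ on the right by an orthonormal basis of the row span of $U_2,\dots,U_m$. This preserves $U_iU_j^\top$ for $i\ne j$, and each $U_i$ remains a contraction. Now $U$ has full column rank $r\le d_2+\dots+d_m$.

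While $r>r^*$, we have $r>\kappa(\tilde{\mathbf d})$. Lemma 3.1 then gives a nonzero symmetric $X$ with $U_iXU_i^\top=0$ for all $i$. Since $\operatorname{Tr}(XU^\top U)=0$, the extreme eigenvalues of $X$ satisfy $\lambda_-<0<\lambda_+$. Draw $t\in\{-1/\lambda_-,-1/\lambda_+\}$ with mean zero. Write $I+tX=KK^\top$ with $K$ of full column rank, and replace $U$ by $UK$. This lowers $r$, preserves each $U_iU_i^\top$, and preserves each $U_iU_j^\top$ in expectation.

Finally, pad $U$ with zeros to $\max\{k,r^*\}$ columns, and keep $k$ of them uniformly at random. The output is feasible, and

$$
\mathbb E[\tilde U_i\tilde U_j^\top\mid\bar G]=\min\{1,k/r^*\}\,\bar G_{ij}\qquad(i\ne j). \tag{6}
$$

Each projection is a semidefinite program. Each rounding step needs a linear system and an eigendecomposition. The runtime is therefore polynomial. We have used exact arithmetic in the description. Since Lemma 3.1 holds for arbitrary subspaces, the factors may be truncated to polynomially many bits after each step, at an arbitrarily small cost in the objective.

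**Convergence rate:** The iteration bound has the same form as for two views.

**Theorem 3.2.** *After $T$ iterations of Algorithm 1 with $\eta=2\sqrt{k/T}$,*

$$
\mathbb E\,F_\Sigma(\tilde U)\ge\min\Big\{1,\frac k{r^*}\Big\}\Big(\mathrm{OPT}_k(\Sigma)-\binom m2\sqrt{\frac kT}\Big).
$$

*Proof.* Let $U^*$ be optimal. The matrix $G^*$ with identity diagonal blocks and off-diagonal blocks $U_i^*U_j^{*\top}$ lies in $\mathcal G$. We have $\|G^*-I\|_F^2\le m(m-1)k$ and $\|g_t\|_F^2\le m(m-1)/4$. The standard bound for projected stochastic gradient ascent gives

$$
\mathbb E\sum_{i<j}\langle\Sigma_{ij},G^*_{ij}-\bar G_{ij}\rangle\le\frac{\eta\, m(m-1)}8+\frac{m(m-1)k}{2\eta T}=\binom m2\sqrt{\frac kT}.
$$

Now apply (6). □

## 4. Lower bounds for multiview PLS

A *profile* is a rational vector $\delta$ with $\delta_1\ge\dots\ge\delta_m>0$. An instance has profile $\delta$ if $d_i=\lceil\delta_ik\rceil$. By homogeneity, $k^*(\delta)>1$ says that $k$ is below the threshold by a constant factor. A *learner* is any randomized algorithm that draws samples from $\mathcal D$ and returns a feasible point of (1).

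**Theorem 4.1.** *Fix $m\ge3$ and a profile $\delta$ with $k^*(\delta)>1$. There is an $\epsilon_0>0$, depending only on $\delta$, for which the following hold on instances of profile $\delta$.*

1. *Approximating $\mathrm{OPT}_k(\Sigma)$ to additive error $\epsilon_0$ is NP-hard, even when $\mathcal D$ is finitely supported and given explicitly.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner running in time polynomial in $k$ has expected suboptimality at most $\epsilon_0$ for all $\mathcal D$ and all large $k$.*

The proof has three parts. Section 4.1 builds a hard core with three square views. Section 4.2 builds a rigid arrangement, and is where (2) enters. Section 4.3 combines the two.

We often use the fact that a polar factor of a square matrix is a nearest orthogonal matrix in Frobenius norm.

### 4.1. A hard core

Call a family of matrices *tame* if its absolute row and column sums are $O(1)$. Constants in this subsection are absolute.

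**Proposition 4.2.** *There is a $\gamma>0$ for which the following is NP-hard. Given tame rational $d_0\times d_0$ matrices $B=(B_{12},B_{13},B_{23})$ and a number $v$, distinguish $\mathrm{OPT}_{d_0}(B)\ge v$ from $\mathrm{OPT}_{d_0}(B)\le v-\gamma d_0$.*

The construction starts from a weighted version of a triangle example of Ten Berge (1977); see also Won et al. (2021). We perturb it so that the hard problem appears at second order, in the spirit of the gadgets of Kempe et al. (2006). We use two known results.

- For a graph, let $\mu^*$ be the least number of edges left uncut by a bipartition. There is a $\beta_0>0$ such that, given an $n$-vertex graph of maximum degree three and a number $\mu$, it is NP-hard to distinguish $\mu^*\le\mu$ from $\mu^*\ge\mu+\beta_0n$ (Berman & Karpinski, 1999).
- Let $\Gamma=\mathrm{SL}_2(\mathbb F)$ for a prime field $\mathbb F$, with generators $\sigma_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\sigma_2=\sigma_1^\top$. By Selberg's theorem, these Cayley graphs are expanders (Lubotzky, 1994). That is, every $f:\Gamma\to\mathbb R$ with mean $\bar f$ satisfies
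$$\sum_g(f(g)-\bar f)^2\le O(1)\sum_{j=1}^2\sum_g(f(\sigma_jg)-f(g))^2. \tag{7}$$

**Encoding signs:** Choose the smallest prime field for which $L=|\Gamma|$ satisfies $nLe^{-L/32}<1$. Then $L=O(\log n)$. We need functions $\chi_1,\dots,\chi_n:\Gamma\to\{\pm1\}$ such that

$$
\#\{g:\chi_u(g)\ne\chi_{u'}(gg')\}\ge L/4\qquad\text{unless }u=u'\text{ and }g'=1. \tag{8}
$$

Choose them one at a time. A random choice of the next function must meet at most $nL$ conditions. Each fails with probability at most $e^{-L/32}$, by the bounded differences inequality. So a valid choice exists, and we can find it among the $2^L=\mathrm{poly}(n)$ candidates.

Let $N=2nL$, and index $\mathbb R^N$ by $[n]\times\Gamma\times\{1,2\}$. Let $S_1,S_2$ be the permutation matrices that multiply the $\Gamma$ coordinate on the left by $\sigma_1,\sigma_2$. Let $S_3$ be diagonal with entries $\chi_u(g)$. For $z\in\mathbb R^n$, put

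$$J(z)=\operatorname{diag}(z)\otimes I_L\otimes\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right).$$

A *complex structure* is an orthogonal skew-symmetric matrix. The next lemma uses expansion to control approximate commutants, as is done for quantum expanders (Harrow, 2008).

**Lemma 4.3.** *For every complex structure $J$ on $\mathbb R^N$, some $z\in\{\pm1\}^n$ satisfies $\|J-J(z)\|_F=O(\nu)$, where $\nu=\sum_{j=1}^3\|JS_j-S_jJ\|_F$.*

*Proof.* Let $f_{u,u',g'}(g)$ be the $2\times2$ block of $J$ at position $((u,g),(u',gg'))$. Conjugation by $S_j$, for $j\le2$, replaces $g$ by $\sigma_jg$. By (7), replacing each $f_{u,u',g'}$ with its mean moves $J$ by $O(\nu)$.

The resulting matrix $J'$ satisfies $\|J'S_3-S_3J'\|_F=O(\nu)$. By (8), the square of this norm is at least $L\sum\|\bar f_{u,u',g'}\|_F^2$, where the sum is over $(u',g')\ne(u,1)$. Deleting these blocks therefore moves $J'$ by $O(\nu)$.

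The remaining blocks are skew-symmetric, so the remaining matrix is $J(y)$ for some $y\in\mathbb R^n$. It has a polar factor $J(z)$ with $z\in\{\pm1\}^n$, and $\|J(y)-J(z)\|_F\le\|J(y)-J\|_F$. □

**Encoding the graph:** Let $\tau\in(0,1)$, and let $\mathrm{Adj}$ be the adjacency matrix. Define a symmetric matrix $M$ of order $d_0=6N$, with $N\times N$ blocks, by

$$
M_{12}=\tau\,\mathrm{Adj}\otimes I_{2L},\qquad M_{1q}=I\ \ (3\le q\le6),\qquad M_{23}=I,\qquad M_{2,3+j}=S_j\ \ (1\le j\le3).
$$

All other blocks on or above the diagonal are zero. For $1\le p\le6$, let

$$c_p=\tfrac12\big(p+1-\tfrac1{p+1}\big),\qquad h_p=\tfrac12\big(p+1+\tfrac1{p+1}\big),\qquad w_{pq}=h_p^2+h_q^2 .$$

The $c_p$ are positive and distinct, and $h_p^2=1+c_p^2$.

Let $\mathcal J$ be the set of block-diagonal complex structures $J=\operatorname{diag}(J_1,\dots,J_6)$. Define

$$\Phi(J)=\sum_{p<q}w_{pq}\|J_pM_{pq}+M_{pq}J_q\|_F^2 .$$

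We claim that

$$
\min_{J\in\mathcal J}\Phi(J)=16w_{12}L\tau^2\mu^*+O(\tau^4d_0). \tag{9}
$$

For the upper bound, take $J_1=J_2=J(z)$, and $J_q=-J(z)$ for $q\ge3$. Only the $(1,2)$ term survives. It equals $16w_{12}L\tau^2$ times the number of edges that $z$ leaves uncut.

For the lower bound, let $\nu^2$ be the sum of all terms other than $(1,2)$. By the triangle inequality, $J_1-J_2$ and the three commutators $J_1S_j-S_jJ_1$ have Frobenius norm $O(\nu)$. Lemma 4.3 places $J_1$ and $J_2$ within $O(\nu)$ of the same $J(z)$. Hence

$$\Phi(J)\ge16w_{12}L\tau^2\mu^*-O(\tau^2\nu\sqrt{d_0})+\nu^2 .$$

Minimizing over $\nu$ proves (9).

**Passing to three views:** Let $C=\operatorname{diag}(c_pI_N)$ and $H=\operatorname{diag}(h_pI_N)$. For small $\zeta>0$, set

$$B_{12}=-C+\zeta(MC-CM),\qquad B_{13}=H,\qquad B_{23}=CH .$$

These matrices are tame. For orthogonal $Q$, write $Y(Q)=M-Q^\top MQ$.

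**Lemma 4.4.** $\displaystyle \mathrm{OPT}_{d_0}(B)=\operatorname{Tr}H^2+\frac{\zeta^2}2\max_{J\in\mathcal J}\|Y(J)H\|_F^2+O(\zeta^3d_0).$

*Proof.* The optimum is attained at orthogonal matrices. A common right rotation does not change the objective, so we may take these to be $(I,Q,Q')$. Put

$$W=HQ',\qquad R=I+CQ-W,\qquad\Delta=CQ+Q^\top C .$$

Direct expansion gives three identities:

$$
\begin{aligned}
\Delta&=(I+CQ)(I+CQ)^\top-H^2=RW^\top+WR^\top+RR^\top,\\
\langle Y(Q),\Delta\rangle&=2\langle CM-MC,Q\rangle,\\
C^2Q-QC^2&=C\Delta-Q\Delta Q^\top C .
\end{aligned} \tag{10}
$$

By the first two, $\mathcal E=2\operatorname{Tr}H^2-2F_B(I,Q,Q')$ satisfies

$$
\begin{aligned}
\mathcal E&=\|R\|_F^2-\zeta\langle Y(Q),\Delta\rangle\\
&=\|R-\zeta Y(Q)W\|_F^2-\zeta^2\|Y(Q)H\|_F^2-\zeta\langle Y(Q),RR^\top\rangle .
\end{aligned} \tag{11}
$$

*Lower bound on $\min\mathcal E$.* Taking $Q\in\mathcal J$ and $Q'=H^{-1}(I+CQ)$ gives $\mathcal E=0$, so a minimizer has $\mathcal E\le0$. We also have $\|\Delta\|_F=O(\|R\|_F)$ and $\|Y(Q)\|_2=O(1)$. The first line of (11) then shows that $R$ and $\Delta$ have Frobenius norm $O(\zeta\sqrt{d_0})$.

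By the third identity in (10), the same bound holds for the off-diagonal blocks of $Q$. It also holds for $Q_{pp}+Q_{pp}^\top=\Delta_{pp}/c_p$. Thus $Q$ is within $O(\zeta\sqrt{d_0})$ of a block-diagonal skew-symmetric matrix. Since $N$ is even, that matrix has a polar factor $J\in\mathcal J$, and $\|Q-J\|_F=O(\zeta\sqrt{d_0})$. The second line of (11) now gives

$$\mathcal E\ge-\zeta^2\|Y(J)H\|_F^2-O(\zeta^3d_0).$$

*Upper bound on $\min\mathcal E$.* Fix $J\in\mathcal J$, and write $Y=Y(J)$ and $Z=YH^2+H^2Y$. The matrix $Z$ is symmetric with zero diagonal blocks. Matrix error terms in this part are in spectral norm.

For $p\ne q$, we have $\|c_pJ_pX+c_qXJ_q\|_2\ge|c_p-c_q|\,\|X\|_2$, so this linear map of $X$ has a bounded inverse. Solving block by block for $p<q$ gives a skew-symmetric $K$ with

$$CJK+KJC=Z,\qquad\|K\|_2=O(1).$$

For $Q=Je^{\zeta K}$, we get $\Delta=\zeta Z+O(\zeta^2)$. Hence $W'=(I-\zeta Y)(I+CQ)$ satisfies $W'W'^\top=H^2+O(\zeta^2)$.

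Let $Q'$ be the polar factor of $H^{-1}W'$. Then $W=W'+O(\zeta^2)$. Since $Y(Q)=Y+O(\zeta)$, it follows that $R=\zeta Y(Q)W+O(\zeta^2)$. By (11), $\mathcal E=-\zeta^2\|YH\|_F^2+O(\zeta^3d_0)$. □

*Proof of Proposition 4.2.* By the parallelogram law,

$$\|Y(J)H\|_F^2=\sum_{p<q}w_{pq}\|J_pM_{pq}-M_{pq}J_q\|_F^2=4\sum_{p<q}w_{pq}\|M_{pq}\|_F^2-\Phi(J).$$

Take $\zeta=\tau^4$. Lemma 4.4 and (9) give

$$\mathrm{OPT}_{d_0}(B)=b-8w_{12}L\zeta^2\tau^2\mu^*+O(\zeta^2\tau^4d_0),$$

where $b=\operatorname{Tr}H^2+2\zeta^2\sum_{p<q}w_{pq}\|M_{pq}\|_F^2$ is computable. Since $d_0=12nL$, a gap of $\beta_0n$ in $\mu^*$ changes the middle term by $\Omega(\zeta^2\tau^2d_0)$. For a sufficiently small rational constant $\tau$, this dominates the error term. □

### 4.2. Rigid arrangements

**Lemma 4.5.** *Suppose $k^*(\delta)>1$. There are positive integers $r$ and $a_i\le r$ with $a_i<\delta_ir$, matrices $A_i\in\mathbb R^{a_i\times r}$ with orthonormal rows, and a partition of $[m]$ into nonempty groups $I_1,I_2,I_3$, such that:*

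- **(P1)** *If $X\in\mathbb R^{r\times r}$ and $A_iXA_i^\top=0$ for all $i$, then $X=0$.*
- **(P2)** *The three subspaces $\mathcal N_\alpha=\bigcap_{i\in I_\alpha}\ker A_i$ are mutually orthogonal.*

For three equal views, the three coordinate planes of $\mathbb R^3$ have both properties, which explains the ratio $3/2$. Note that (P1) covers nonsymmetric $X$. This will let us take many copies of the arrangement with no loss in the constants.

*Proof.* Choose $\theta<1$ with $k^*(\theta\delta)=1+\xi>1$. For large $r$, put $a_i=\min\{r,\lceil\theta\delta_ir\rceil\}$, so that $a_i<\delta_ir$. Begin with independent standard Gaussian matrices $A_i$. We first show that (P1) holds almost surely, and that

$$
\sum_ia_i\ge2r. \tag{12}
$$

If $a_1=r$, then (P1) is immediate, and (12) follows from $\theta\sum_{i\ge2}\delta_i>1$.

Suppose instead that $a_1<r$. By monotonicity, $\kappa(\mathbf a)\ge(1+\xi)r$. By (2), this implies

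$$
\sum_i\phi(a_i,s)\ge4s(r-s)+4\xi rs\qquad\text{for }0<s\le r-a_1. \tag{13}
$$

Dividing by $s$ and letting $s\to0$ gives (12).

To prove (P1), we count dimensions over $\mathbb C$, separately for each rank of $X$. This method is familiar from the theory of quiver representations (Schofield, 1992). The symmetric and skew-symmetric parts of a solution are again solutions. So let $X$ be symmetric or skew-symmetric of rank $t=2s\ge1$, where $s$ may be a half-integer. Such matrices form a variety of dimension at most

$$t(2r-t+1)/2=2s(r-s)+s .$$

Fix $X$, and suppose that $A\in\mathbb C^{a\times r}$ has rank $a$ and satisfies $AXA^\top=0$. The row space of $A$ maps onto an isotropic subspace of $\mathbb C^r/\ker X$, of some dimension $x\le\min\{a,s\}$. In particular, $a\le x+r-t\le r-s$. Only the range $s\le r-a_1$ can therefore occur.

Isotropic $x$-dimensional subspaces of $\mathbb C^t$ form a variety of dimension $x(t-x)-x(x\pm1)/2$, with the plus sign in the symmetric case. Given this subspace, $A$ has $ax+a(r-t)$ free parameters. These matrices thus have codimension at least

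$$(a-x)(2s-x)+\tfrac12x^2-\tfrac12x\ \ge\ \tfrac12\phi(a,s)-\tfrac12s .$$

The inequality holds because $(a-x)(2s-x)+x^2/2$ decreases on $[0,\min\{a,s\}]$ and equals $\phi(a,s)/2$ at the right endpoint.

By (13), the tuples $(X,A_1,\dots,A_m)$ that solve the equations, with $X$ of rank $t$ and all $A_i$ of full rank, have dimension at most

$$r\sum_ia_i+s\big(1+m/2-2\xi r\big).$$

For large $r$, this is less than $r\sum_ia_i$ for every $t$. Hence the tuples $(A_i)$ violating (P1) lie in a proper algebraic subset. Its real points have Gaussian measure zero.

It remains to arrange (P2). Give a group of views the weight $\min\{r,\sum a_i\}$, where the sum is over the group. Start with singletons, whose total weight is at least $2r$ by (12). While there are more than three groups, merge the two lightest. If their weights sum to at most $r$, the total is unchanged. Otherwise, the merged group has weight $r$, and any two other groups together weigh more than $r$. In both cases the total stays at least $2r$.

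For the final three groups, the $\mathcal N_\alpha$ are independent, uniformly distributed subspaces whose dimensions sum to at most $r$. Their sum is almost surely direct. An invertible change of coordinates in $\mathbb R^r$ then makes them mutually orthogonal, and preserves (P1). Orthonormalizing the rows of each $A_i$ preserves both properties. □

### 4.3. Hardness up to the threshold

Fix an arrangement from Lemma 4.5. Constants may now depend on this arrangement, but not on the parameters $\ell$ and $\Lambda$ introduced below.

Let $B$ be an instance from Proposition 4.2. For an integer $\ell\ge1$, set

$$k=d_0+r\ell,\qquad d_i'=d_0+a_i\ell\le k,\qquad\tilde A_i=A_i\otimes I_\ell .$$

Let $\tilde A$ be the vertical stack of the $\tilde A_i$. It has full column rank by (P1). Let $\Pi$ be the orthogonal projector onto its column space.

Split each $U_i\in\mathbb R^{d_i'\times k}$ into its first $d_0$ rows $V_i$ and its remaining rows $P_i$. Let $P$ be the stack of the $P_i$, and choose representatives $i_\alpha\in I_\alpha$. For $\Lambda>0$, consider the objective

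$$
F_B(V_{i_1},V_{i_2},V_{i_3})-\Lambda\nu^2,\qquad\nu^2=\|(I-\Pi)P\|_F^2+\sum_{\alpha=1}^3\sum_{i\in I_\alpha}\|V_i-V_{i_\alpha}\|_F^2. \tag{14}
$$

When every $U_i$ has orthonormal rows, all terms involving a single view are constant. On such matrices, (14) therefore equals $F_{B'}(U)-b'$, for an explicit family $B'$ and an explicit constant $b'$.

**Lemma 4.6.** $\ \mathrm{OPT}_{d_0}(B)\le\mathrm{OPT}_k(B')-b'\le\mathrm{OPT}_{d_0}(B)+O(d_0/\Lambda).$

*Proof.* Let $(Q_1,Q_2,Q_3)$ be an orthogonal optimum for $B$. Taking $U_i=\operatorname{diag}(Q_\alpha,\tilde A_i)$ for $i\in I_\alpha$ gives $\nu=0$, which proves the first inequality.

For the second, take an optimum for $B'$ with orthonormal rows. This is possible because $d_i'\le k$. Matrix error terms below are in Frobenius norm.

*The arrangement occupies $r\ell$ components.* Let $\Theta_0=\tilde A^+P$, where $\tilde A^+$ is the pseudoinverse. Then $\|\Theta_0\|_2=O(1)$ and $P_i=\tilde A_i\Theta_0+O(\nu)$. Both $P_i$ and $\tilde A_i$ have orthonormal rows, so

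$$\tilde A_i(\Theta_0\Theta_0^\top-I)\tilde A_i^\top=O(\nu).$$

By (P1), every $r\times r$ matrix $X$ satisfies $\|X\|_F^2\le O(1)\sum_i\|A_iXA_i^\top\|_F^2$. Apply this to each of the $\ell^2$ submatrices of $\Theta_0\Theta_0^\top-I$ indexed by a pair of copies, and sum. This gives $\Theta_0\Theta_0^\top=I+O(\nu)$.

Replacing the singular values of $\Theta_0$ by ones yields $\Theta\in\mathbb R^{r\ell\times k}$ with orthonormal rows and $P_i=\tilde A_i\Theta+O(\nu)$. Complete $\Theta$ to an orthogonal matrix by $\Theta_\perp\in\mathbb R^{d_0\times k}$.

*The core gains little from those components.* Put $Z_\alpha=\Theta V_{i_\alpha}^\top$, which is a contraction. For $i\in I_\alpha$,

$$\tilde A_iZ_\alpha=P_iV_i^\top+O(\nu)=O(\nu),$$

because the rows of $U_i$ are orthogonal. Hence $Z_\alpha$ is within $O(\nu)$ of its columnwise projection onto $\mathcal N_\alpha\otimes\mathbb R^\ell$. By (P2), $Z_\alpha^\top Z_\beta=O(\nu)$ for $\alpha\ne\beta$. Therefore

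$$V_{i_\alpha}V_{i_\beta}^\top=(V_{i_\alpha}\Theta_\perp^\top)(V_{i_\beta}\Theta_\perp^\top)^\top+O(\nu).$$

The matrices $V_{i_\alpha}\Theta_\perp^\top$ are $d_0\times d_0$ contractions, and $\|B_{\alpha\beta}\|_F=O(\sqrt{d_0})$. So (14) is at most

$$\mathrm{OPT}_{d_0}(B)+O(\nu\sqrt{d_0})-\Lambda\nu^2\le\mathrm{OPT}_{d_0}(B)+O(d_0/\Lambda).\qquad\square$$

*Proof of Theorem 4.1.* Since $a_i<\delta_ir$, we can take $\ell=cd_0$ for an integer constant $c$ so large that $d_i'\le\delta_ik$ for all $i$. Pad each view with zero coordinates to dimension $\lceil\delta_ik\rceil$. This does not change the optimum.

Choose an integer constant $\Lambda$ so that the error in Lemma 4.6 is at most $\gamma d_0/4$. The projector $\Pi$ is a fixed matrix tensored with $I_\ell$. Replacing that fixed matrix in $B'$ by a sufficiently close rational one changes the objective by at most $\gamma d_0/8$. We obtain a tame rational family $B'$ for which a gap of $\gamma d_0/2$ in $\mathrm{OPT}_k(B')$ is NP-hard to detect.

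Let $\omega=O(d_0)$ be the sum of the absolute values of all entries of $B'$. Define $\mathcal D$ as follows. Choose an entry $(p,q)$ of a matrix $B'_{ij}$ with probability $|B'_{ij}(p,q)|/\omega$. Set $x_i=\operatorname{sign}(B'_{ij}(p,q))\,e_p$ and $x_j=e_q$, and set the other views to zero. Then $\Sigma=B'/\omega$. The gap in $\mathrm{OPT}_k(\Sigma)$ is at least a constant, which we call $4\epsilon_0$. This proves the first claim.

For the second, run the learner on samples from $\mathcal D$ and evaluate its output. By Markov's inequality, the output is $3\epsilon_0$-suboptimal with probability at least $2/3$. It is feasible, so its value never exceeds the optimum. This decides the gap problem in randomized polynomial time. □

**Corollary 4.7.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $m\ge3$ and a profile $\delta$. The following are equivalent.*

1. *For every $\epsilon>0$, some polynomial-time learner has expected suboptimality at most $\epsilon$ on all instances of profile $\delta$ with large $k$.*
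2. $k^*(\delta)\le1$.

*Proof.* If $k^*(\delta)>1$, apply Theorem 4.1. In the other direction, monotonicity and homogeneity give $r^*\le k^*(\delta)\big(k+\frac3{2\delta_m}\big)$. Also $0\le\mathrm{OPT}_k(\Sigma)\le\binom m2$. So when $k^*(\delta)\le1$, Theorem 3.2 bounds the expected suboptimality by

$$\binom m2\Big(\sqrt{\frac kT}+\frac3{2\delta_mk}\Big).$$

If $k^*(\delta)<1$, then $r^*\le k$ for large $k$, and the second term is absent. □

## 5. Conclusion

We have located the limit of polynomial-time learning for PLS with any fixed number $m\ge3$ of views whose dimensions are proportional to $k$. Above the threshold (2), the two-view iteration bound of MSG carries over. A constant factor below it, the same number of samples still suffices statistically, but no polynomial-time learner achieves vanishing error unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The lower bound concerns worst-case distributions, and we have not optimized its constant $\epsilon_0$. The best attainable error below the threshold remains open. So does the question of whether the rate above it can be reached with iterations whose cost is linear in the view dimensions.
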